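# Estimation of the length of memory for path-distribution dependent stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the length of memory of a scalar path-distribution dependent stochastic differential equation, jointly with a drift parameter, from $n$ observations of one trajectory with small dispersion $\varepsilon$. The optimal rate for the length of memory is $\min\{\varepsilon,n^{-1/2},(n\varepsilon^2)^{-1}\}$ if the coefficients depend on the oldest value in the memory window. It is $\min\{\varepsilon,n^{-1/2},(n\varepsilon)^{-2/3}\}$ if they depend on the maximum over the window. Local asymptotic normality breaks down at $n\asymp\varepsilon^{-4}$. Beyond this threshold, the limiting log-likelihood contains a Brownian motion in the first case and a fractional Brownian motion of Hurst index $3/4$ in the second. We identify the limit in all regimes, including the critical ones, and show that a single estimator is asymptotically efficient in all of them.

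## 1 Introduction

Many random systems react to their own past and to the population they belong to. They are modelled by stochastic differential equations (SDEs) whose coefficients depend on a window of the path and on its law. The parameters of such a model usually have to be recovered from observations at discrete times.

For diffusions with small noise, drift parameters can be estimated at the rate $\varepsilon$ and diffusion parameters at the rate $n^{-1/2}$; see, e.g., [5, 18]. Nemoto and Shimizu [14] obtained the same rates for functional SDEs with a known delay measure. Genon-Catalot and Larédo [4] treated continuously observed McKean–Vlasov SDEs.

Ren and Wu [15, 16] introduced a least squares estimator (LSE) for the drift parameter when both coefficients depend on the window and on its law, and obtained the rate $\varepsilon$. Their construction needs the length of memory $r_0$ in advance, since even the stepsize is chosen to divide it. This paper asks **how accurately the same data determine $r_0$.**

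The coefficients in [15] are Lipschitz in the uniform norm. We consider two basic functionals of this kind: (D) the delayed value $X(t-r)$, and (M) the sliding maximum $\max_{[t-r,t]}X$. The optimal rates for $r_0$ and the limit experiments are as follows.

| | $\varepsilon^{-1}\ll n\ll\varepsilon^{-2}$ | $\varepsilon^{-2}\ll n\ll\varepsilon^{-4}$ | $n\gg\varepsilon^{-4}$ |
|---|---|---|---|
| (D) | $\varepsilon$, normal | $n^{-1/2}$, normal | $(n\varepsilon^2)^{-1}$, Brownian motion |
| (M) | $\varepsilon$, normal | $n^{-1/2}$, normal | $(n\varepsilon)^{-2/3}$, fractional Brownian motion with $H=3/4$ |

The index $3/4$ has a simple explanation. Lengthening the window by $h\ll\varepsilon^2$ changes its maximum with probability of order $\sqrt h/\varepsilon$, and then by an amount of order $\varepsilon\sqrt h$. The mean square change is therefore of order $\varepsilon h^{3/2}$. We also find that the drift parameter, which enters the diffusion coefficient through the law, can be estimated at the rate $\varepsilon\wedge n^{-1/2}$. This is faster than the LSE when $n\varepsilon^2\to\infty$.

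The closest earlier results concern a delay in the drift, with continuous observations. That problem is regular, with rate $\varepsilon$, when the noise is small; see [12] and its references. On long horizons it is singular, with a Brownian limit for a point delay [11] and fractional Brownian limits for certain linear delay kernels [6]. Such limits are also known for cusps [2, 9], and the lag between two observed semimartingales is estimated in [8]. We know of no earlier optimal rate or limit experiment for a delay in the diffusion coefficient, or for the window length of a sliding maximum.

Our treatment of the estimator follows the approach of Ibragimov and Has'minskii [9]. As the likelihood is not explicit, we first compare the observations with an Euler–Maruyama (EM) scheme. For Markov equations, comparisons of this kind appear in [1, 13]. Ours iterates, over dyadic scales, the freezing argument of Fournier and Printems [3].

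Section 2 sets out the model and constructs the estimator. Section 3 finds the limit of the likelihood ratio. Section 4 gives the asymptotic distribution of the estimator and proves its efficiency. The letter $c$ denotes positive constants that do not depend on $n$ or $\varepsilon$.

## 2 Preliminaries

Fix $0<r_1<r_2<T$ and let $\mathscr C=C([-r_2,0];\mathbb R)$, with the uniform norm $\|\cdot\|_\infty$. The window of a path $f$ is $f_t=f(t+\cdot)\in\mathscr C$. We write $\mathscr L_V$ for the law of $V$, $\|V\|_q$ for its $L^q(\mathbb P)$-norm, and $\|\cdot\|_T$ for the norm of $L^2([0,T],dt)$. The space $\mathcal P_2(\mathbb R^2)$ carries the Wasserstein distance $\mathbb W_2$.

For probability measures, let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $d_{TV}\le\sqrt2\,d_H$, that $d_H^2$ is jointly convex, and that
$$1-d_H^2\big(N(m,s^2),N(\tilde m,\tilde s^2)\big)=\Big(\cosh\log\frac s{\tilde s}\Big)^{-1/2}\exp\Big(-\frac{(m-\tilde m)^2}{4(s^2+\tilde s^2)}\Big).\tag{2.1}$$

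For $\zeta\in\mathscr C$, put $U_r(\zeta)=(\zeta(0),F_r(\zeta))$, where either
$$\text{(D)}\quad F_r(\zeta)=\zeta(-r),\ \ H=\tfrac12,\qquad\text{or}\qquad\text{(M)}\quad F_r(\zeta)=\max_{[-r,0]}\zeta,\ \ H=\tfrac34 .$$
Let $\Theta\subset\mathbb R^p$ be a bounded open box, with $p=0$ allowed. The unknown parameter is $\vartheta=(\theta,r)\in\mathcal V:=\Theta\times(r_1,r_2)$, and its true value is $\vartheta_0=(\theta_0,r_0)$. Given a scalar $(\mathscr F_t)$-Brownian motion $B$ and a known $\xi\in\mathscr C$, consider
$$dX^\vartheta(t)=b\big(U_r(X^\vartheta_t),\mu^\vartheta_t,\theta\big)dt+\varepsilon\,\sigma\big(U_r(X^\vartheta_t),\mu_t^\vartheta\big)dB(t),\qquad\mu_t^\vartheta=\mathscr L_{U_r(X_t^\vartheta)},\quad X_0^\vartheta=\xi.\tag{2.2}$$
The solution is observed at $t_k=k\delta$, $1\le k\le n$, where $\delta=T/n$. The law of the observations is $P_\vartheta$. We assume the following.

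**(A1)** $\xi$ is $C^1$. The functions $b$ and $\ell:=\log\sigma$ are bounded and Lipschitz on $\mathbb R^2\times\mathcal P_2(\mathbb R^2)\times\bar\Theta$.

**(A2)** For $f\in\{b,\ell\}$ there are bounded continuous vector-valued functions $\partial_yf=(\partial_1f,\partial_2f)$, $\partial_\mu f$, $\partial_\theta f$ on $\mathbb R^2$, with $\partial_\theta\ell=0$, such that
$$\begin{aligned}&\big|f(\tilde y,\mathscr L_{\tilde V},\theta)-f(y,\mathscr L_V,\theta_0)-\langle\partial_yf(w),\tilde y-y\rangle-\langle\partial_\mu f(w),\mathbb E(\tilde V-V)\rangle-\langle\partial_\theta f(w),\theta-\theta_0\rangle\big|\\&\qquad\le c\,\mathsf d\,\big(\mathsf d+|y-w|+\|V-w\|_2\big),\qquad\mathsf d:=|\tilde y-y|+\|\tilde V-V\|_2+|\theta-\theta_0|,\end{aligned}$$
for all $w,y,\tilde y\in\mathbb R^2$, $\theta\in\Theta$ and square integrable $V,\tilde V$.

**(A3)** $\varepsilon=\varepsilon_n$ satisfies $n\varepsilon\to\infty$ and $\varepsilon\log^{10}n\to0$. The ratios $\delta/\varepsilon^2$ and $\delta/\varepsilon^4$ converge in $[0,\infty]$.

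Under (A1), Picard iteration gives a unique strong solution of (2.2). Let $x^\vartheta$ be the solution for $\varepsilon=0$, and set
$$x=x^{\vartheta_0},\qquad w(t)=U_{r_0}(x_t),\qquad\sigma^0(t)=\sigma(w(t),\mathscr L_{w(t)}).$$
The path $x$ is Lipschitz, and it is $C^1$ away from $0$. We also assume:

**(B1)** For $f\in\{b,\ell\}$ and $\vartheta\in\bar{\mathcal V}\setminus\{\vartheta_0\}$,
$$\Xi_f(\vartheta):=\int_0^T\big|f(U_r(x_t),\mathscr L_{U_r(x^\vartheta_t)},\theta)-f(w(t),\mathscr L_{w(t)},\theta_0)\big|^2dt>0.$$

**(B2)** In case (M), for a.e. $t\in[0,T]$ the path $x$ has a unique maximiser $\tau(t)$ on $[t-r_0,t]$, and $\dot x(t-r_0)<0$ if $\tau(t)=t-r_0$.

In case (D) we put $\tau(t)=t-r_0$.

Given data $Y(t_1),\dots,Y(t_n)$, put $Y(0)=\xi(0)$. Let $\hat Y$ be the path that equals $\xi$ on $[-r_2,0]$ and interpolates the data linearly on $[0,T]$. For $f\in\{b,\sigma,\ell\}$, write $f_k(\vartheta)=f(U_r(\hat Y_{t_k}),\mu^\vartheta_{t_k},\theta)$. Let $Q_\vartheta$ be the law of the EM scheme
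$$Y(t_{k+1})=Y(t_k)+b_k(\vartheta)\delta+\varepsilon\sigma_k(\vartheta)\big(B(t_{k+1})-B(t_k)\big).$$
Up to a factor independent of $\vartheta$, its density is $\exp(-\Psi_{n,\varepsilon}(\vartheta)/2)$, where
$$\Psi_{n,\varepsilon}(\vartheta)=\sum_{k=0}^{n-1}\Big\{\frac{|Y(t_{k+1})-Y(t_k)-b_k(\vartheta)\delta|^2}{\varepsilon^2\delta\,\sigma_k(\vartheta)^2}+2\ell_k(\vartheta)\Big\}.$$
We evaluate this contrast function at the observations of (2.2) and define
$$\hat\vartheta_{n,\varepsilon}=\frac{\int_{\mathcal V}\vartheta\exp(-\Psi_{n,\varepsilon}(\vartheta)/2)\,d\vartheta}{\int_{\mathcal V}\exp(-\Psi_{n,\varepsilon}(\vartheta)/2)\,d\vartheta}.\tag{2.3}$$

**Remark 2.1.** The first term of $\Psi_{n,\varepsilon}$ is the contrast function of [15], with the law computed from the candidate $\vartheta$. The logarithmic term accounts for the dependence of $\sigma_k$ on $\vartheta$, as in [14, 18]. No relation between $\delta$ and $r_0$ is required.

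**Remark 2.2.** By Taylor's formula, (A2) holds for $f=\int f_0(y,y',\theta)\mu(dy')$ with $f_0\in C_b^2$. Condition (A3) allows $\varepsilon=n^{-\alpha}$ for every $\alpha\in(0,1)$. We do not treat a fixed $\varepsilon$ or a constant path $x$.

## 3 The limit of the likelihood ratio

Abbreviate $\partial f(w(t))$ to $\partial f(t)$, and set
$$g(t)=-\dot x(t-r_0)\mathbf 1_{\{\tau(t)=t-r_0\}},\qquad\varsigma(t)=\sigma^0(t-r_0)\mathbf 1_{\{t>r_0\}}.$$
For $z=(a,h)\in\mathbb R^p\times\mathbb R$, let $x'_z$ vanish on $[-r_2,0]$ and solve the linear equation
$$\frac{d}{dt}x_z'=\langle\partial_yb+\partial_\mu b,w_z'\rangle+\langle\partial_\theta b,a\rangle,\qquad w'_z(t):=\big(x'_z(t),\,x_z'(\tau(t))+hg(t)\big).$$
Define
$$f_z'=hg\,\partial_2f+\langle\partial_\mu f,w_z'\rangle+\langle\partial_\theta f,a\rangle,\qquad J_b(z)=\|b_z'/\sigma^0\|_T^2,\qquad J_\sigma(z)=2\|\ell'_z\|_T^2 .$$

The quadratic forms $J_b$ and $J_\sigma$ are the regular part of the information. To describe the singular part, define for $h\ge0$, with $g=g(t)$ and $\varsigma=\varsigma(t)$,
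$$v^\varepsilon_t(h)=\begin{cases}g^2h^2+\varepsilon^2\varsigma^2h&\text{in case (D)},\\[2pt]2g\displaystyle\int_0^h\mathbb E\max_{0\le s\le s'}\big(gs+\varepsilon\varsigma B(s)\big)\,ds'&\text{in case (M)},\end{cases}$$
and
$$R(h)=2\int_0^T(\partial_2\ell)^2\big(v_t^1(h)-g^2h^2\big)dt.$$
Brownian scaling and the identity $\mathbb E\max_{[0,s]}B=\sqrt{2s/\pi}$ give
$$v_t^\varepsilon(h)=\varepsilon^4v_t^1(h/\varepsilon^2),\qquad0\le v_t^1(h)-g^2h^2\le ch^{2H},\qquad\lim_{h\downarrow0}h^{-2H}R(h)=J_*,\tag{3.1}$$
where
$$J_*=2\int_0^T(\partial_2\ell)^2\varsigma^2\,dt\ \text{ in case (D)},\qquad J_*=\frac83\sqrt{\frac2\pi}\int_0^T(\partial_2\ell)^2g\varsigma\,dt\ \text{ in case (M)}.$$

**(B3)** $J_b$ and $J_\sigma$ are positive definite, and $J_*>0$.

For $p\ge1$, this condition requires $\sigma$ to depend on the law. For $p=0$, it also covers equations without distribution dependence.

The rates are
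$$\varphi=\varepsilon\wedge\sqrt\delta,\qquad\psi=\varphi\wedge\varepsilon^2(\delta/\varepsilon^4)^{1/(2H)},\qquad\Phi_n=\operatorname{diag}(\varphi,\dots,\varphi,\psi).$$
For $u\in\mathcal U_n:=\Phi_n^{-1}(\mathcal V-\vartheta_0)$, write $\vartheta_u=\vartheta_0+\Phi_nu$, $P_u=P_{\vartheta_u}$ and $Q_u=Q_{\vartheta_u}$. Put
$$\Gamma_n(z)=\varepsilon^{-2}J_b(z)+\delta^{-1}J_\sigma(z)+\delta^{-1}\varepsilon^4R(|h|/\varepsilon^2).$$
By (3.1) and (A3), for $u=(a,h)$ the sequence $\Gamma_n(\Phi_nu)$ converges to
$$\Gamma(u)=\begin{cases}J_b(u),&\delta/\varepsilon^2\to\infty,\\(1\wedge\kappa)J_b(u)+(1\wedge\kappa^{-1})J_\sigma(u),&\delta/\varepsilon^2\to\kappa,\\J_\sigma(u),&\varepsilon^4\ll\delta\ll\varepsilon^2,\\J_\sigma(a,\kappa^{-1/2}\kappa'h)+\kappa^{-1}R(\kappa'|h|),&\delta/\varepsilon^4\to\kappa,\\J_\sigma(a,0)+J_*|h|^{2H},&\delta/\varepsilon^4\to0.\end{cases}\tag{3.2}$$
Here $\kappa\in(0,\infty)$ and $\kappa'=\kappa^{1/2}\wedge\kappa^{1/(2H)}$. Our first main result identifies the limit experiment.

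**Theorem 3.1.** *Assume (A1)–(A3) and (B1)–(B3). There is a continuous centred Gaussian field $G$ on $\mathbb R^{p+1}$ with $G(0)=0$ and $\mathbb E|G(u)-G(u')|^2=\Gamma(u-u')$. Under $P_0$, the finite-dimensional distributions of $(dP_u/dP_0)_u$ converge to those of*
$$Z(u)=\exp\big(G(u)-\Gamma(u)/2\big).$$
*The same holds under $Q_0$ for $Z_n(u):=dQ_u/dQ_0$.*

We prove the theorem through a series of lemmas, in which its assumptions are in force. Put $L=\log n$ and
$$e(h)=h+\varepsilon\sqrt{h\log(3+1/h)},\qquad\rho(h)=h+\varepsilon^{2-2H}h^H,\qquad\rho(a,h)=|a|+\rho(|h|).$$
Then, for large $n$,
$$e(\delta)=o(\varphi),\qquad\psi\ge\delta,\qquad\varphi\le\rho(\psi)\le2\varphi,\qquad\rho(\lambda h)\le\sqrt\lambda\,\rho(h)\ \ (0\le\lambda\le1).\tag{3.3}$$
A quantity is called *negligible* if it is $O(n^{-q})$ for every $q$.

Unless stated otherwise, $X=X^{\vartheta_0}$. We write $dX=\bar b\,dt+\varepsilon\bar\sigma\,dB$ and $M(t)=\int_0^{t\vee0}\bar\sigma\,dB$. Since $\bar\sigma$ is bounded,
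$$\mathbb P\Big(\sup_{s\le t\le s+h}|M(t)-M(s)|>y\,\Big|\,\mathscr F_s\Big)\le2\exp\big(-y^2/(ch)\big).$$
Let $\operatorname{osc}_h=\sup_{|t-s|\le h}|X(t)-X(s)|$. A union bound and Gronwall's inequality give, respectively,
$$\|\operatorname{osc}_h\|_2\le c\,e(h),\qquad\big\|\sup|X-x|\big\|_2\le c\varepsilon.\tag{3.4}$$
Both bounds hold for $X^\vartheta$ and $x^\vartheta$, uniformly in $\vartheta$.

Let $\Omega_n$ be the event that $|M(t)-M(s)|\le L\sqrt{|t-s|\vee n^{-2}}$ for all $s,t\le T$. By a union bound over a grid of mesh $n^{-2}$, $\mathbb P(\Omega_n^c)$ is negligible. On $\Omega_n$, Gronwall's inequality gives $\sup|X-x|\le c\varepsilon L$, and hence
$$|(X-x)(t)-(X-x)(s)|\le c\,\varepsilon L\sqrt{|t-s|\vee n^{-2}}.\tag{3.5}$$

The first lemma is a discrete version of a bound in [10, Chapter V]; compare also [1, Proposition 2.1].

**Lemma 3.2.** *Let $P,Q$ be laws on $\mathbb R^n$, and let $p_k,q_k$ be their conditional laws of coordinate $k+1$ given the first $k$ coordinates. With $A=\sum_{k<n}d_H^2(p_k,q_k)$,*
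$$d_{TV}(P,Q)\le2\sqrt{2\eta}+P(A>\eta),\qquad\eta>0.$$

*Proof.* Let $Q'$ have conditional laws $q_k'=q_k$ if $\sum_{i\le k}d_H^2(p_i,q_i)\le\eta$, and $q_k'=p_k$ otherwise. Denote the laws of the first $k$ coordinates by $P^{(k)}$ and $Q'^{(k)}$. Telescoping gives
$$d_H^2(P,Q')=\sum_k\int d_H^2(p_k,q_k')\sqrt{dP^{(k)}dQ'^{(k)}}\le\tfrac12(\mathbb E_P+\mathbb E_{Q'})\sum_kd_H^2(p_k,q'_k)\le\eta.$$
Since $Q$ and $Q'$ agree on $\{A\le\eta\}$, we also have $d_{TV}(Q,Q')\le Q'(A>\eta)\le P(A>\eta)+\sqrt{2\eta}$. ∎

**Lemma 3.3.** $\sup_{\vartheta\in\mathcal V}d_{TV}(P_\vartheta,Q_\vartheta)\to0$.

*Proof.* Let $X=X^\vartheta$. By (A1) and (3.4),
$$\|\bar b(t)-\bar b(s)\|_2+\|\bar\sigma(t)-\bar\sigma(s)\|_2\le c\,e(|t-s|).$$
Fix $k$. For $j\ge0$, put $s_j=t_{k+1}-2^{-j}\delta$ and
$$V_j=X(s_j)+\bar b(s_j)2^{-j}\delta+\varepsilon\bar\sigma(s_j)\big(B(t_{k+1})-B(s_j)\big).$$
Let $\pi_j$ be the law of $V_j$ given $X(t_1),\dots,X(t_k)$.

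Given $\mathscr F_{s_{j+1}}$, both $V_j$ and $V_{j+1}$ are Gaussian. Their variances are $\varepsilon^22^{-j-1}\delta$ times $\bar\sigma(s_j)^2$ and $\bar\sigma(s_{j+1})^2$, respectively. Their means differ by
$$\int_{s_j}^{s_{j+1}}\big(\bar b-\bar b(s_j)\big)dt+\varepsilon\int_{s_j}^{s_{j+1}}\big(\bar\sigma-\bar\sigma(s_j)\big)dB .$$
By (2.1) and convexity,
$$\mathbb E\,d_H^2(\pi_j,\pi_{j+1})\le c(1+\delta/\varepsilon^2)\,e(2^{-j}\delta)^2 .$$
Since $\sup|\hat X-X|\le\operatorname{osc}_\delta$, conditioning on $\mathscr F_{t_k}$ gives the same bound, with $j=0$, for $\mathbb E\,d_H^2(q_k,\pi_0)$.

Now $\sum_je(2^{-j}\delta)\le c\,e(\delta)$, so $(\pi_j)$ is a.s. Cauchy for $d_H$. Its limit is $p_k$, because $V_j\to X(t_{k+1})$ a.s. Minkowski's inequality yields
$$\mathbb EA\le cn(1+\delta/\varepsilon^2)e(\delta)^2\le c\,e(\delta)^2/\varphi^2\to0,$$
and Lemma 3.2 applies. ∎

We turn to the effect of lengthening the window. Extend $X$ by a constant to the left of $-r_2$, and let $\mathscr F_s=\mathscr F_0$ for $s<0$. For $\varepsilon<r_1\wedge1$, $0<h\le r_2$ and $-r_2\le s\le T-r_1$, set
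$$\begin{aligned}\text{(D)}\quad&D_h(s)=X(s-h)-X(s),\qquad\omega_h(s)=\max_{[s-h,s]}|X-X(s)|;\\\text{(M)}\quad&D_h(s)=\omega_h(s)=\Big(\max_{[s-h,s]}X-\max_{[s,s+\varepsilon]}X\Big)^+.\end{aligned}$$
Let $\bar\omega_h^2=\int_{-r_2}^{T-r_1}\omega_h(s)^2ds$, which increases with $h$. For $r\le r'\le r+h$,
$$|F_{r'}(X_t)-F_r(X_t)|\le\omega_h(t-r),\qquad\|F_{r'}(X_\cdot)-F_r(X_\cdot)\|_T\le\bar\omega_h.\tag{3.6}$$

**Lemma 3.4.** *$\mathbb E[\omega_h(s)^2|\mathscr F_{s-h}]\le c\rho(h)^2$. The same bound holds for $X^\vartheta$, uniformly in $\vartheta$.*

*Proof.* Let $\bar h=h+\varepsilon\sqrt h$. Each conditional $L^q$-norm of $\max_{[s-h,s]}|X-X(s)|$ is $O(\bar h)$, which settles case (D). In case (M), $\omega_h(s)\le ch$ for $s<0$. For $s\ge0$, write $\omega_h(s)=(A-S)^+$, where
$$A=\max_{[s-h,s]}X-X(s),\qquad S=\max_{[s,s+\varepsilon]}X-X(s).$$

We claim that $\mathbb P(S<y|\mathscr F_s)\le cy/\varepsilon^2$. It suffices to consider $0<y\le\varepsilon^2$. Choose $c_0$ such that $c_0\inf\sigma^2/2\ge1+\sup|b|$. The process $E=\exp(c_0(X-X(s))/\varepsilon^2)$ then has drift at least $c_0E/\varepsilon^2$. Stop it when $X-X(s)$ leaves $(-\varepsilon^2,y)$, or at time $s+\varepsilon^2$ if that comes first. Let $p_-$ and $p_0$ be the conditional probabilities of stopping at the lower level and at the time limit. Itô's formula gives
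$$1+c_0\mathrm e^{-c_0}p_0\le\mathrm e^{c_0y/\varepsilon^2}-(1-\mathrm e^{-c_0})p_- .$$
Hence $p_-+p_0\le cy/\varepsilon^2$, which proves the claim.

It follows that $\mathbb E[\omega_h(s)^2|\mathscr F_s]\le cA^2(1\wedge A/\varepsilon^2)$. To conclude, note that $\bar h^2(1\wedge\bar h/\varepsilon^2)\le c\rho(h)^2$. ∎

**Lemma 3.5.** *Fix $t\in[0,T]\setminus\{r_0\}$, with $g(t)>0$ in case (M). Let $s\to t-r_0$ and $n^{-2}\le h\le\varepsilon^{3/2}$. Then, uniformly on $\Omega_n$,*
$$\mathbb E[D_h(s)|\mathscr F_{s-h}]=g(t)h+o(\rho(h)),\qquad\mathbb E[D_h(s)^2|\mathscr F_{s-h}]=v^\varepsilon_t(h)+o(\rho(h)^2).$$

*Proof.* If $t<r_0$, then $X=\xi$ near $s$, and $D_h(s)=gh+o(h)$. So let $t>r_0$.

Condition on $\mathscr F_{s-h}$, on the event that $|X-x|\le c\varepsilon L$ up to time $s-h$. There is a deterministic sequence $\eta_n\to0$ such that, outside a set of negligible conditional probability,
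$$|\bar b+g|+|\bar\sigma-\varsigma|\le\eta_n\quad\text{on }[s-h,s+\varepsilon].$$
Replace $(\bar b,\bar\sigma)$ by $(-g,\varsigma)$ from the first time this fails, and in any case from time $s+\varepsilon$. By the Cauchy–Schwarz inequality, the two moments change by a negligible amount. We may thus assume that the bound holds on $[s-h,\infty)$. Case (D) now follows from Itô's isometry.

In case (M), keep the notation of the previous proof, and let $S_\infty=\sup_{[s,\infty)}X-X(s)$. If $S\ne S_\infty$, then $\varepsilon(M(s+s')-M(s))\ge g(\varepsilon+s')/4$ for some $s'\geq0$. By the exponential martingale inequality, this event has conditional probability at most $\mathrm e^{-c/\varepsilon}$, which is negligible.

Put $\gamma=2g/(\varepsilon\varsigma)^2$ and $\gamma_\pm=(1\pm c\eta_n)\gamma$, with $c$ large. Stop $X-X(s)$ when it reaches $y>0$. Then $\exp(\gamma_-(X-X(s)))$ is a bounded supermartingale and $\exp(\gamma_+(X-X(s)))$ is a bounded submartingale. Both tend to $0$ if $y$ is never reached. Therefore
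$$\mathrm e^{-\gamma_+y}\le\mathbb P(S_\infty\ge y|\mathscr F_s)\le\mathrm e^{-\gamma_-y}.$$
By concavity, $\mathbb P(S_\infty<y|\mathscr F_s)=(1+O(\eta_n))(1-\mathrm e^{-\gamma y})$ uniformly in $y>0$. Thus, for $j=1,2$,
$$\mathbb E\big[((A-S_\infty)^+)^j\big|\mathscr F_s\big]=(1+O(\eta_n))\phi_j(A),\qquad\phi_j(a):=\int_0^aj(a-y)^{j-1}(1-\mathrm e^{-\gamma y})\,dy.$$

Let $A_h^0=\max_{0\le s'\le h}\{gs'+\varepsilon\varsigma(B(s-s')-B(s))\}$. By the Burkholder–Davis–Gundy inequality, $A-A^0_h=o(\bar h)$ in each conditional $L^q$. Moreover,
$$\phi_j'(a)\le ca^{j-1}(1\wedge a/\varepsilon^2),\qquad\bar h^j(1\wedge\bar h/\varepsilon^2)\le c\rho(h)^j.$$
The $j$-th conditional moment of $D_h(s)$ is therefore $\mathbb E\phi_j(A_h^0)+o(\rho(h)^j)$.

It remains to compute $\mathbb E\phi_j(A^0_h)$. Realise $(A_h^0)_{h\ge0}$ as the running maximum of $gh+\varepsilon\varsigma B(h)$. At an independent exponential time of rate $q$, this maximum is exponential with rate $\lambda>0$, where $q=g\lambda(\lambda+\gamma)/\gamma$. Using $\phi_2'=2\phi_1$, we find that at this time
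$$\mathbb E\phi_1(A^0)=\frac{\gamma}{\lambda(\lambda+\gamma)}=\frac gq,\qquad\mathbb E\phi_2(A^0)=\frac{2g}{q\lambda}=\frac{2g}q\,\mathbb EA^0 .$$
Inverting the Laplace transforms gives $\mathbb E\phi_1(A_h^0)=gh$ and $\mathbb E\phi_2(A^0_h)=2g\int_0^h\mathbb EA_{s'}^0ds'=v_t^\varepsilon(h)$. ∎

Fix a bounded Borel function $\alpha$ on $[0,T]$. For $r<r'$, let $h=r'-r$, $\Delta(t)=F_{r'}(X_t)-F_r(X_t)$ and
$$\mathcal E(r,r')=\frac1{\rho(h)}\Big|\int_0^T\alpha\,(\Delta-gh)\,dt\Big|+\frac1{\rho(h)^2}\Big|\int_0^T\alpha\,\big(\Delta^2-v_t^\varepsilon(h)\big)dt\Big|.$$

**Lemma 3.6.** *(i) Let $r,r'\to r_0$ with $h\ge n^{-2}$. Then $\mathbb E\Delta(t)=g(t)h+o(\rho(h))$ for a.e. $t$, and $\mathbb P(\mathcal E(r,r')>\eta)=o(\sqrt\varepsilon)$ for every $\eta>0$.*

*(ii) If $\eta_n\to0$, then $\sup_{\psi\le h\le\eta_n}\{\mathcal E(r_0,r_0+h)+\mathcal E(r_0-h,r_0)\}\to0$ in probability.*

*Proof.* (i) We first locate the maximum in case (M). Fix $t\ne r_0$ satisfying (B2), let $n$ be large, and work on $\Omega_n$. If $g(t)=0$, then $\tau(t)>t-r_0$, so $\Delta(t)=0$. If $g(t)>0$, then
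$$X(s)<X(t-r)\qquad\text{for }t-r+\varepsilon^{7/4}\le s\le t.$$
Indeed, near $t-r_0$ this follows from $\dot x\le-g/2$, (3.5) and $\varepsilon L=o(\varepsilon^{7/8})$. Elsewhere it follows from the uniqueness of the maximiser. The same holds for $r'$. Consequently,
$$\Delta(t)=D_h(t-r)\mathbf 1_{\{g(t)>0\}}=\big(X(t-r')-X(t-r)\big)\mathbf 1_{\{g(t)>0\}}+O(\varepsilon^{7/4}).\tag{3.7}$$
Passing to subsequences, we distinguish two ranges of $h$.

**Case 1: $h\ge\varepsilon^{3/2}$.** Here $\rho(h)\sim h$, $v_t^\varepsilon(h)=g^2h^2+o(h^2)$ and $\varepsilon L\sqrt h=o(h)$. By (3.5) and (3.7), $\Delta(t)/h$ is bounded on $\Omega_n$ and tends to $g(t)$ uniformly on $\Omega_n$, for a.e. $t$. Both assertions follow by dominated convergence.

**Case 2: $h<\varepsilon^{3/2}$.** The first assertion follows from Lemma 3.5 and (3.7). For the second, we show that on $\Omega_n$, for every interval $\mathcal I=[s_0,s_1]$ of length at most $\varepsilon$,
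$$\int_{\mathcal I}|D_h(s)|^jds\le c\,\varepsilon L^j\rho(h)^j,\qquad j=1,2.\tag{3.8}$$
In case (D) this is immediate from (3.5). In case (M), put $m(s)=\max_{[s,s_1]}X$. Then $D_h(s)\le m(s-h)-m(s)$ on $\mathcal I$, so
$$\int_{\mathcal I}D_h\,ds\le h\operatorname{osc}_{2\varepsilon}\le ch\varepsilon.$$
Together with $D_h\le cL\bar h$ and $h\bar h\le c\rho(h)^2$, this proves (3.8).

Let $W_j(t)=D_h(t-r)^j-\mathbb E[D_h(t-r)^j|\mathscr F_{t-r-h}]$. This variable is $\mathscr F_{t-r+\varepsilon}$-measurable, so $W_j(t)$ and $W_j(t')$ are orthogonal when $|t-t'|\ge2\varepsilon$. Cut $[0,T]$ into intervals of length $\varepsilon$. By (3.8) and Lemma 3.4,
$$\mathbb E\Big|\int_0^T\alpha W_j\,dt\Big|^2\le c\,\varepsilon L^4\rho(h)^{2j},$$
the contribution of $\Omega_n^c$ being negligible. Note that $\varepsilon L^4=o(\sqrt\varepsilon)$. Chebyshev's inequality, Lemmas 3.4 and 3.5 and dominated convergence now prove the assertion in case (D).

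In case (M), they prove it with $D_h(t-r)\mathbf 1_{\{g>0\}}$ in place of $\Delta$. For large $n$, (3.7) holds for all $t$ outside a fixed Borel set $\mathcal A$ of arbitrarily small measure. Since $0\le\Delta\le D_h(\cdot-r)$, the error made is at most $c\int_{\mathcal A}D_h(t-r)^jdt$. By Lemma 3.4 and the last display with $\alpha=\mathbf 1_{\mathcal A}$, this is at most $c(|\mathcal A|+\eta')\rho(h)^j$ with probability $1-o(\sqrt\varepsilon)$, for any $\eta'>0$. This proves (i).

(ii) By Lemma 3.4, $\mathbb P(\bar\omega_h>L\rho(h))\le c/L^2$. Apply this to $O(L)$ dyadic values of $h$. With probability tending to one, $\bar\omega_h\le cL\rho(h)$ for all $h\in[n^{-2},r_2]$.

There are $O(L^5)$ points $h_i=\psi(1+L^{-4})^i$ below $\eta_n$. Apply (i) to the point with the largest failure probability. Since $L^5\sqrt\varepsilon\to0$, assertion (ii) holds with the supremum restricted to these points. Taking $\alpha=1$ shows that $\|\Delta\|_T\le c\rho(h_i)$ at all of them, with probability tending to one.

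When $h$ moves from $h_i$ to a point of $[h_i,h_{i+1}]$, (3.3) and (3.6) show that $\Delta$ changes in $\|\cdot\|_T$ by at most $cL\rho(L^{-4}h_i)\le c\rho(h_i)/L$. The quantities $gh$ and $v_t^\varepsilon(h)$ change by at most $cL^{-4}\rho(h_i)$ and $cL^{-4}\rho(h_i)^2$. This proves (ii). ∎

Next we differentiate the law. From now on, $\Delta_h(t)=F_{r_0+h}(X_t)-F_{r_0}(X_t)$, for $h$ of either sign.

**Lemma 3.7.** *(i) $\|U_r(X_t^\vartheta)-U_{r'}(X_t^{\vartheta'})\|_2\le c\rho(\vartheta-\vartheta')$ for all $t,\vartheta,\vartheta'$.*

*(ii) Let $z=(a,h)\to0$, with $h=0$ or $|h|\ge n^{-2}$. Then $K_z(t):=U_{r_0+h}(X_t^{\vartheta_0+z})-U_{r_0}(X_t)$ satisfies $\|\mathbb EK_z-w_z'\|_T=o(\rho(z))$.*

*Proof.* By (3.6) and Lemma 3.4, the left side of (i) is at most
$$c\big\|\sup_{[0,t]}|X^\vartheta-X^{\vartheta'}|\big\|_2+c\rho(|r-r'|).$$
It also dominates $\mathbb W_2(\mu_t^\vartheta,\mu_t^{\vartheta'})$. Thus (i) follows from (A1) and the inequalities of Doob and Gronwall.

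For (ii), put $r=r_0+h$ and $V=X^{\vartheta_0+z}-X-x_z'$. Then
$$K_z(t)-w'_z(t)=\big(0,\ \Delta_h(t)-hg(t)+\beta(t)\big)+O(\|V_t\|_\infty),\tag{3.9}$$
where $\beta(t)=F_r((X+x_z')_t)-F_r(X_t)-x_z'(\tau(t))$. The function $x'_z/|z|$ is bounded and Lipschitz, uniformly in $z$. In case (D), this gives $\beta=O(|z|^2)$.

In case (M), the difference of the two maxima lies between the values of $x_z'$ at maximisers of $X$ and of $X+x'_z$ on $[t-r,t]$. By (B2), both maximisers tend to $\tau(t)$ in probability, for a.e. $t$. Hence in both cases $|\beta|\le c|z|$ and $\mathbb E|\beta(t)|=o(|z|)$ for a.e. $t$.

By (A2), (3.4) and (i),
$$V(t)=\int_0^t\big\{\langle\partial_yb,K_z-w_z'\rangle+\langle\partial_\mu b,\mathbb EK_z-w_z'\rangle\big\}ds+\tilde V(t),\qquad\mathbb E\sup|\tilde V|\le c(\varepsilon+\rho(z))\rho(z).$$
Here $\tilde V$ contains the Taylor remainder and the stochastic integral. Lemmas 3.4 and 3.6(i) give
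$$\|\mathbb E\Delta_h-hg\|_T+\mathbb E\sup_{t\le T}\Big|\int_0^t\partial_2b\,(\Delta_h-hg)\,ds\Big|=o(\rho(z)).$$
For the second term, the lemmas give this estimate for each fixed $t$. It is uniform in $t$ because the integral is $\frac12$-Hölder with constant $c\|\Delta_h-hg\|_T$, which is $O(\rho(z))$ in $L^2(\mathbb P)$.

Insert (3.9) into the equation for $V$. Gronwall's inequality yields $\mathbb E\sup|V|=o(\rho(z))$. Taking expectations in (3.9) proves (ii). ∎

Introduce the following function of the data:
$$I(u,u')=\sum_{k=0}^{n-1}\Big\{\frac{\delta\,|b_k(\vartheta_u)-b_k(\vartheta_{u'})|^2}{\varepsilon^2\sigma_k(\vartheta_0)^2}+2|\ell_k(\vartheta_u)-\ell_k(\vartheta_{u'})|^2\Big\}.\tag{3.10}$$
Let $[u]$ be obtained by rounding each coordinate of $u$ towards zero. Since $\mathcal U_n$ is a box containing $0$, it contains $[u]$ whenever it contains $u$.

**Lemma 3.8.** *The following hold under $P_0$ and under $Q_0$.*

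*(i) If $u_n\to u$, then $I(u_n,u')\to\Gamma(u-u')$ in probability, for every $u'$.*

*(ii) For every $\eta>0$ there is $C$ such that, for large $n$, the event*
$$\mathcal G_n=\big\{I(j,0)\ge|j|/C\ \text{ for all }j\in\mathcal U_n\cap\mathbb Z^{p+1},\quad I(u,[u])\le C\ \text{ for all }u\in\mathcal U_n\big\}$$
*has probability at least $1-\eta$.*

*Proof.* By Lemma 3.3, we may work under $P_0$. Put $f^\vartheta(t)=f(U_r(X_t),\mu_t^\vartheta,\theta)$. Uniformly in $\vartheta$, $k$ and $t\in[t_k,t_{k+1}]$,
$$|f_k(\vartheta)-f^\vartheta(t)|\le c(\operatorname{osc}_\delta+e(\delta))=o_P(\varphi).\tag{3.11}$$
Hence $\sqrt I=(1+o_P(1))\sqrt{\tilde I}+o_P(1)$ uniformly in $u,u'$, where
$$\tilde I(u,u')=\varepsilon^{-2}\big\|(b^{\vartheta_u}-b^{\vartheta_{u'}})/\sigma^0\big\|_T^2+2\delta^{-1}\|\ell^{\vartheta_u}-\ell^{\vartheta_{u'}}\|_T^2 .$$
It suffices to treat $\tilde I$. By (3.3), (3.6) and Lemmas 3.4 and 3.7(i),
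$$\mathbb E\sup_{|u-u'|_\infty\le\lambda}\tilde I(u,u')\le c\lambda,\qquad0<\lambda\le1.\tag{3.12}$$
This gives the second condition in $\mathcal G_n$ and reduces (i) to the case $u_n=u$.

By (A2) and Lemmas 3.6 and 3.7, in the norm $\|\cdot\|_T$,
$$f^{\vartheta_0+z}-f^{\vartheta_0}=f_z'+\partial_2f\,(\Delta_h-hg)+o_P(\rho(z)).\tag{3.13}$$
This holds for $z=\Phi_nu$ with $u$ fixed. For any $\eta_n\to0$, it also holds uniformly over $z\in\Phi_n\mathbb Z^{p+1}$ with $|z|\le\eta_n$, since then $h=0$ or $|h|\ge\psi$.

Recall that $f'_z$ is linear in $z$, with bounded coefficient functions. For a bounded weight $\alpha$, Lemma 3.6 therefore gives, with the same uniformity,
$$\|\alpha(f^{\vartheta_0+z}-f^{\vartheta_0})\|_T^2=\|\alpha f_z'\|_T^2+\int_0^T(\alpha\,\partial_2f)^2\big(v_t^\varepsilon(|h|)-g^2h^2\big)dt+o_P(\rho(z)^2).\tag{3.14}$$

To prove (i), subtract the expansions (3.13) for $u$ and $u'$, and repeat this computation using Lemma 3.6(i). For $f=b$, the integral in (3.14) contributes $O(\varepsilon^{2-4H}\psi^{2H})=O(\varepsilon^{2-2H})$ to $\tilde I$. Thus $\tilde I(u,u')=\Gamma_n(\Phi_n(u-u'))+o_P(1)$.

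To prove (ii), we first check that
$$\Gamma_n(z)\ge c\,\varphi^{-2}\rho(z)^2,\qquad z\in\Phi_n\mathbb Z^{p+1}.$$
By (B3), the first two terms of $\Gamma_n$ sum to at least $c\varphi^{-2}|z|^2$. Choose $c_1\in(0,1)$ such that $R(h)\ge J_*h^{2H}/2$ on $[0,c_1]$. If $h=0$ or $|h|\ge c_1\varepsilon^2$, then $\rho(z)\le c|z|$, and we are done. Otherwise $\psi\le|h|<\varepsilon^2$, which forces $\delta<\varepsilon^4$ and $\varphi^2=\delta$. The third term of $\Gamma_n$ is then at least $c\varphi^{-2}\varepsilon^{4-4H}|h|^{2H}$, as required.

The integral in (3.14) is nonnegative. So, with probability tending to one,
$$\tilde I(j,0)\ge c\,\varphi^{-2}\rho(\Phi_nj)^2\tag{3.15}$$
for all lattice points with $|\Phi_nj|\le\eta_n$. The sequence $\eta_n\to0$ is arbitrary and $c$ does not depend on it. Hence there is a fixed $\eta'>0$ such that, for large $n$, (3.15) holds for all $|\Phi_nj|\le\eta'$ with probability at least $1-\eta/4$.

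By (3.4), $\|f^\vartheta-f^{\vartheta_0}\|_T^2\to\Xi_f(\vartheta)$ in probability, uniformly in $\vartheta$. The function $\Xi_f$ is continuous by Gronwall's inequality. Thus (B1) extends (3.15), with a smaller $c$, to $|\Phi_nj|>\eta'$. Finally, $\rho(\Phi_nj)^2\ge c\varphi^2|j|$ by (3.3). ∎

We can now combine the lemmas.

*Proof of Theorem 3.1.* Under $Q_0$, the standardised innovations $\mathcal N_k$ of the scheme are independent $N(0,1)$ variables. Fix $u$, and put
$$m_k=\frac{\sqrt\delta\,(b_k(\vartheta_u)-b_k(\vartheta_0))}{\varepsilon\sigma_k(\vartheta_0)},\qquad l_k=\ell_k(\vartheta_u)-\ell_k(\vartheta_0).$$
By (3.4), (3.11) and Lemma 3.7(i), $\max_k|f_k(\vartheta_u)-f_k(\vartheta_0)|=O_P(\varepsilon)$ under $P_0$, and hence under $Q_0$. So $\max_k(|m_k|+|l_k|)\to0$ in probability, while $\sum_k(m_k^2+2l_k^2)=I(u,0)$ is tight. Taylor's formula gives
$$\begin{aligned}\log Z_n(u)&=\sum_k\big\{-l_k-\tfrac12\mathrm e^{-2l_k}(\mathcal N_k-m_k)^2+\tfrac12\mathcal N_k^2\big\}\\&=\sum_k\big\{m_k\mathcal N_k+l_k(\mathcal N_k^2-1)\big\}-\tfrac12I(u,0)-\sum_k\big\{2m_kl_k\mathcal N_k+l_k^2(\mathcal N_k^2-1)\big\}+o_P(1).\end{aligned}$$

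The last sum is a martingale whose predictable bracket tends to zero, so it is $o_P(1)$. In the first sum of the second line, the conditional fourth moments add up to $o_P(1)$. The joint predictable bracket of these sums for $u$ and $u'$ is
$$\tfrac12\{I(u,0)+I(u',0)-I(u,u')\}\to\tfrac12\{\Gamma(u)+\Gamma(u')-\Gamma(u-u')\}.$$
By the martingale central limit theorem [7, Corollary 3.1], they converge jointly to a centred Gaussian field $G$ with this covariance. It has a continuous version because $\Gamma(u)\le c|u|$ near $0$. This proves the assertion for $Z_n$.

By Lemma 3.3, $dP_0/dQ_0\to1$ and $dP_u/dQ_0-Z_n(u)\to0$ in $L^1(Q_0)$. The assertion for $dP_u/dP_0$ follows. ∎

## 4 The asymptotic distribution and efficiency of the estimator

Define
$$u_*=\frac{\int_{\mathbb R^{p+1}}uZ(u)\,du}{\int_{\mathbb R^{p+1}}Z(u)\,du}.$$
Lemma 4.4 below shows that both integrals converge a.s. For $\lambda\in\mathbb R^{p+1}\setminus\{0\}$, the local asymptotic minimax risk of a sequence of estimators $\tilde\vartheta_n$ is
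$$\mathcal R_\lambda(\tilde\vartheta)=\sup_{N>0}\ \liminf_{n\to\infty}\ \sup_{|u|\le N}\mathbb E_{P_u}\Big[N\wedge\big\langle\lambda,\Phi_n^{-1}(\tilde\vartheta_n-\vartheta_u)\big\rangle^2\Big].$$
Our second main result says that (2.3) has the best possible rate and the best possible constant.

**Theorem 4.1.** *Assume (A1)–(A3) and (B1)–(B3).*

*(i) For every bounded sequence $(u_n)$, $\Phi_n^{-1}(\hat\vartheta_{n,\varepsilon}-\vartheta_{u_n})\to u_*$ in distribution under $P_{u_n}$.*

*(ii) For every sequence of estimators $\tilde\vartheta_n$ and every $\lambda\ne0$,*
$$\mathcal R_\lambda(\tilde\vartheta)\ge\mathcal R_\lambda(\hat\vartheta)=\mathbb E\langle\lambda,u_*\rangle^2>0 .$$

In the first three cases of (3.2), $\Gamma$ is a quadratic form, and $u_*$ is centred normal with the inverse matrix as covariance.

In the last case, $Z$ factorises, so $\hat\theta_{n,\varepsilon}$ and $\hat r_{n,\varepsilon}$ are asymptotically independent. The estimator $\hat\theta_{n,\varepsilon}$ is asymptotically normal with the same information as if $r_0$ were known, and
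$$\Big(\frac{J_*\,\varepsilon^{4-4H}}{\delta}\Big)^{\frac1{2H}}(\hat r_{n,\varepsilon}-r_0)\ \to\ \frac{\int_{\mathbb R}h\exp\big(B^H(h)-|h|^{2H}/2\big)dh}{\int_{\mathbb R}\exp\big(B^H(h)-|h|^{2H}/2\big)dh}$$
in distribution. Here $B^H$ is a standard two-sided fractional Brownian motion. For $H=1/2$, the variance of the limit is $16\sum_{k\ge1}k^{-3}$; see [17].

**Example 4.2.** Let $\Theta=(2,3)$ and $\xi(s)=-s$, and consider
$$dX(t)=\big(\tanh F_r(X_t)-\theta\big)dt+\varepsilon\exp\big(\tanh F_r(X_t)+\mathbb E\tanh F_r(X_t)\big)dB(t).$$
Conditions (A1) and (A2) hold by Remark 2.2. Since $\dot x^\vartheta\le-1$, (B2) holds with $\tau(t)=t-r_0$ and $g\ge1$. In particular, $J_*>0$.

To check (B1), note that $F_r(x_t)=F_r(x_t^\vartheta)=r-t$ for $t<r_1$. If $\Xi_b(\vartheta)=0$, then $\tanh(r-t)-\tanh(r_0-t)=\theta-\theta_0$ on $(0,r_1)$, which forces $\vartheta=\vartheta_0$. If $\Xi_\ell(\vartheta)=0$, the times $t<r_1$ give $r=r_0$. The times just after $r_0$ then give $\theta=\theta_0$, because $x^\vartheta(s)-x(s)=(\theta_0-\theta)s$ on $[0,r_0]$.

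On $(0,r_0)$ we have
$$b_z'(t)=h\cosh^{-2}(r_0-t)-a,\qquad\ell'_z(t)=2h\cosh^{-2}(r_0-t).$$
For $h=0$ and $t$ just after $r_0$, we have $\ell'_z(t)=-a(t-r_0)\cosh^{-2}x(t-r_0)$. Hence (B3) holds.

Cases (D) and (M) share the same $x$, $J_b$ and $J_\sigma$ here, but their optimal rates can differ. For $\varepsilon=n^{-1/10}$, the optimal rate for $r_0$ is $n^{-4/5}$ in case (D) and $n^{-3/5}$ in case (M). The optimal rate for $\theta_0$ is $n^{-1/2}$, whereas the rate $\varepsilon$ obtained in [15] is $n^{-1/10}$.

Two more lemmas are needed for Theorem 4.1.

**Lemma 4.3.** *Let $\mathcal D$ be a bounded box. Under $Q_0$, any finite family of variables of the form $Z_n(u)$ or $\int_{\mathcal D}\alpha(u)Z_n(u)\,du$, with $\alpha$ bounded and continuous, converges in distribution to the corresponding family for $Z$.*

*Proof.* Since $\mathbb E_{Q_0}Z_n(u)=1=\mathbb EZ(u)$, Theorem 3.1 implies that $(Z_n(u))_n$ is uniformly integrable for each $u$. Let $\pi$ send each point of $\mathcal D$ to a nearest point of a finite grid. By dominated convergence,
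$$\lim_n\mathbb E_{Q_0}\int_{\mathcal D}|Z_n(u)-Z_n(\pi u)|\,du=\int_{\mathcal D}\mathbb E|Z(u)-Z(\pi u)|\,du.$$
The right side tends to zero with the mesh. For the step functions $Z_n\circ\pi$, the assertion follows from Theorem 3.1. ∎

**Lemma 4.4.** *For every $\eta>0$,*
$$\lim_{N\to\infty}\limsup_{n\to\infty}Q_0\Big(\int_{\mathcal U_n\cap\{|u|>N\}}(1+|u|)Z_n(u)\,du>\eta\Big)=0.$$
*Moreover, $\int(1+|u|)Z(u)\,du<\infty$ a.s.*

*Proof.* Let $q_k^u$ be the conditional densities of $Q_u$, and let $\iota_k$ be the $k$-th summand in (3.10). Since $\ell$ is bounded, there are $c_1,c_2,\nu>0$ such that
$$\int\sqrt{q_k^uq_k^{u'}}\le\mathrm e^{-c_1\iota_k},\qquad\int(q_k^u)^{1+\nu}(q_k^{u'})^{-\nu}\le\mathrm e^{c_2\iota_k}.$$
The first bound follows from (2.1). For the second, use the notation of (2.1), and put $l=\log(s/\tilde s)$ and $\Lambda=1+\nu-\nu\mathrm e^{2l}$. For small $\nu$ we have $\Lambda\ge1/2$, and the integral equals
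$$\mathrm e^{-\nu l}\Lambda^{-1/2}\exp\Big(\frac{\nu(1+\nu)(m-\tilde m)^2}{2\tilde s^2\Lambda}\Big),\qquad\text{where }\log(\mathrm e^{-\nu l}\Lambda^{-1/2})=O(l^2).$$
The variables $\iota_k$ are predictable, so successive conditioning gives
$$\mathbb E_{Q_0}\big[Z_n(j)^{1/2}\mathrm e^{c_1I(j,0)}\big]\le1,\qquad\mathbb E_{Q_u}\big[(Z_n(u)/Z_n(j))^\nu\,\mathrm e^{-c_2I(u,j)}\big]\le1.\tag{4.1}$$

Take $\mathcal G_n$ and $C$ from Lemma 3.8(ii), and put $c_3=c_1/C$. Let $\mathcal G_{n,N}$ be the part of $\mathcal G_n$ on which $Z_n(j)\le\mathrm e^{-c_3|j|}$ for all lattice points $j\in\mathcal U_n$ with $|j|\ge N/2$. By the first bound in (4.1),
$$Q_0(\mathcal G_n\setminus\mathcal G_{n,N})\le\sum_{|j|\ge N/2}\mathrm e^{-c_3|j|/2}.$$
For large $N$, $|u|>N$ and $j=[u]$, the second bound gives
$$\begin{aligned}\mathbb E_{Q_0}[Z_n(u)\mathbf 1_{\mathcal G_{n,N}}]&\le\mathrm e^{-c_3|j|/2}+Q_u\big(\mathcal G_n\cap\{Z_n(u)/Z_n(j)>\mathrm e^{c_3|j|/2}\}\big)\\&\le\mathrm e^{-c_3|j|/2}+\mathrm e^{c_2C-\nu c_3|j|/2}.\end{aligned}$$
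Integrate against $(1+|u|)\,du$ and apply Markov's inequality. Since $Q_0(\mathcal G_n^c)$ can be made arbitrarily small, the first assertion follows. By Lemma 4.3 and monotone convergence, the same tail estimate holds for $Z$, which gives the second assertion. ∎

*Proof of Theorem 4.1.* We begin with an invariance property of the limit. Under the probability $Z(u)\cdot\mathbb P$, the field $G$ keeps its covariance and acquires the mean $\operatorname{Cov}(G(\cdot),G(u))$. A direct computation then shows that
$$\text{under }Z(u)\cdot\mathbb P,\ \text{ the field }Z(u+\cdot)/Z(u)\text{ has the law of }Z\text{ under }\mathbb P.\tag{4.2}$$
In particular, the law of $u_*-u$ under $Z(u)\cdot\mathbb P$ is the law of $u_*$ under $\mathbb P$.

(i) By (2.3),
$$\hat u_n:=\Phi_n^{-1}(\hat\vartheta_{n,\varepsilon}-\vartheta_0)=\int_{\mathcal U_n}uZ_n(u)\,du\Big/\int_{\mathcal U_n}Z_n(u)\,du.$$
Lemmas 4.3 and 4.4 show that $(\hat u_n,Z_n(u))\to(u_*,Z(u))$ in distribution under $Q_0$. Since $\mathbb EZ(u)=1$, the laws $Q_u$ are contiguous to $Q_0$. By Le Cam's third lemma [19, Theorem 6.6], the law of $\hat u_n$ under $Q_u$ tends to the law of $u_*$ under $Z(u)\cdot\mathbb P$. By (4.2), this is the law of $u+u_*$.

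Passing to a subsequence, assume $u_n\to u$. By Lemma 3.8(i) and contiguity, $I(u_n,u)\to0$ in $Q_u$-probability. Then (2.1) and Lemma 3.2 give $d_{TV}(Q_{u_n},Q_u)\to0$. Lemma 3.3 completes the proof of (i).

(ii) The equality $\mathcal R_\lambda(\hat\vartheta)=\mathbb E\langle\lambda,u_*\rangle^2$ follows from (i) and monotone convergence. If $\langle\lambda,u_*\rangle$ vanished a.s., it would also vanish a.s. under $Z(\lambda)\cdot\mathbb P$, contradicting (4.2). So the risk is positive.

For the lower bound, let $\mathcal D=[-N,N]^{p+1}$. Let $T_n$ be the projection of $\langle\lambda,\Phi_n^{-1}(\tilde\vartheta_n-\vartheta_0)\rangle$ onto the interval $\{\langle\lambda,u\rangle:u\in\mathcal D\}$. For $u\in\mathcal D$, this projection does not increase the loss, and it makes the loss bounded. By Lemma 3.3,
$$\begin{aligned}\mathcal R_\lambda(\tilde\vartheta)&\ge\liminf_n\frac1{|\mathcal D|}\int_{\mathcal D}\mathbb E_{Q_u}(T_n-\langle\lambda,u\rangle)^2\,du\\&\ge\liminf_n\frac1{|\mathcal D|}\,\mathbb E_{Q_0}\min_{y\in\mathbb R}\int_{\mathcal D}(y-\langle\lambda,u\rangle)^2Z_n(u)\,du.\end{aligned}$$
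Write $u_*^{\mathcal D}=\int_{\mathcal D}uZ(u)\,du\big/\int_{\mathcal D}Z(u)\,du$. By Lemma 4.3, Fatou's lemma and (4.2), the last quantity is at least
$$\frac1{|\mathcal D|}\int_{\mathcal D}\mathbb E\big[Z(u)\langle\lambda,u_*^{\mathcal D}-u\rangle^2\big]du=\frac1{2^{p+1}}\int_{(-1,1)^{p+1}}\mathbb E\big\langle\lambda,u_*^{\mathcal D-Nv}\big\rangle^2dv.$$
As $N\to\infty$, the boxes $\mathcal D-Nv$ increase to $\mathbb R^{p+1}$, so $u_*^{\mathcal D-Nv}\to u_*$ a.s. A second application of Fatou's lemma gives $\mathcal R_\lambda(\tilde\vartheta)\ge\mathbb E\langle\lambda,u_*\rangle^2$. ∎
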